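\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cb}[1]{[\!\langle #1\rangle\!]}
\newcommand{\cd}[1]{\langle\![#1]\!\rangle}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\mv}[1]{\mathsf{#1}}
\newcommand{\D}{\lozenge}
\newcommand{\B}{\square}

\title{Satisfiability of Multi-Agent Announcement Logics is $\Sigma^1_1$-complete with Two Quantifiers,\\ or with One and Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galimullin and Kuijer proved that satisfiability is $\Sigma^1_1$-hard for arbitrary, group and coalition announcement logic with common knowledge. We determine exactly how many quantifiers this takes, with and without common knowledge. We work on $S5$-models, with at least two agents and a countably infinite supply of variables. With common knowledge, satisfiability is $\Sigma^1_1$-complete for formulas in which a quantifier occurs once. Without common knowledge, it is $\Pi^0_1$-complete for one occurrence and $\Sigma^1_1$-complete for two. The lower bounds hold for one-variable formulas and for a broad class of quantifiers. If more variables and three occurrences are allowed, then the quantifier of any one fixed coalition also gives $\Sigma^1_1$-completeness without common knowledge.
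\end{abstract}

\section{Introduction}

\textbf{Quantifying over Announcements.}
\emph{Public announcement logic} (PAL) \cite{plaza} adds to \emph{epistemic logic} (EL) formulas $[\psi]\varphi$, which evaluate $\varphi$ once the states refuting $\psi$ have been deleted. Three of its extensions leave $\psi$ unspecified and quantify over it. In \emph{arbitrary PAL} (APAL) \cite{apal}, $[!]\varphi$ says that every true announcement leads to $\varphi$. In \emph{group announcement logic} (GAL) \cite{gal}, $[G]\varphi$ says this of the joint announcements in which each member of $G$ reveals something she knows. In \emph{coalition announcement logic} (CAL) \cite{cal}, $\cb{G}\varphi$ says that the remaining agents can meet each such announcement with a simultaneous one that leads to $\varphi$. Following \cite{gk}, we call these logics QPALs, and we call their extensions with common knowledge \cite{ag} QPALCs.

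\textbf{Earlier Results.}
Undecidability of APAL is due to French and van Ditmarsch \cite{fvd}. \AA gotnes, van Ditmarsch and French \cite{avdf} showed that satisfiability of each QPAL is $\Pi^0_1$-hard for two agents and decidable for one. A matching upper bound is stated in these papers, but it depends on a finitary proof rule that turned out to be unsound \cite{kuijer}. Finitary axiomatisations are known for two variants of APAL, one with Boolean announcements \cite{bapal} and one with memory \cite{apalm}.

The closest predecessor of our work is the theorem of Galimullin and Kuijer \cite{gk} that satisfiability of QPALCs is $\Sigma^1_1$-hard. Their formulas involve three agents, a variable for each tile and each colour, and several dozen occurrences of the quantifier. Common knowledge serves both to build a grid and to state that a tile recurs, and the authors leave open whether it can be avoided. Both \cite{avdf} and \cite{gk} handle CAL through the coalition of all agents, whose quantifier has no alternation.

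\textbf{Overview of the results.}
We locate the point at which high undecidability begins. For any finite set of at least two agents and a countably infinite set of variables, we prove the following.
\begin{enumerate}
\item Satisfiability of each QPALC is $\Sigma^1_1$-complete already for formulas with one occurrence of a quantifier.
\item Satisfiability of each QPAL is $\Pi^0_1$-complete for formulas with one occurrence, and $\Sigma^1_1$-complete for formulas with two.
\item These lower bounds hold for formulas with a single variable. They apply to any universal quantifier whose range includes the positive knowledge of one agent and consists of formulas that depend only on the current connected component.
\item For every fixed coalition $G$, three occurrences of $\cb{G}$ give $\Sigma^1_1$-completeness in CAL. Here we do not bound the number of variables.
\end{enumerate}
It follows that no QPAL has a finitary axiomatisation, although the validities with one quantifier are recursively enumerable (RE).

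Several ingredients come from earlier work. An agent who overlooks the whole grid is used in \cite{fvd,avdf}. Comparing two routes through a grid by announcing away a state at their ends is the method of \cite{fvd,avdf,gk}, and cutting the grid by an announcement is taken from \cite{gk}. That a quantifier can notice an arbitrarily distant feature of a chain was observed by Kooi (see \cite[Section 2.3]{positive}). That an announcement can destroy distinctions needed by a later quantifier underlies \cite{kuijer}, and has recently been exploited for CAL in \cite{dolgorukov}. Trading variables for attached paths is a familiar technique, see \cite{halpern}. Our main step turns the two observations about quantifiers into a substitute for common knowledge: if deleting the marked states changes the truth value of a formula, then a marked state was reachable.

\textbf{Outline.}
Section~\ref{sec:logics} fixes the logics. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:disc} lists what remains open.

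\section{Announcement Logics and Their Quantifiers}\label{sec:logics}

Throughout, $A$ is a finite set of at least two agents and $P$ is a countably infinite set of variables.

\begin{definition}
With $p\in P$, $c\in A$ and $G\subseteq A$, the language $\mathsf{PALC}$ is given by
\[\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\B_c\varphi\mid[\varphi]\varphi\mid\blacksquare_G\varphi .\]
Omitting $\blacksquare_G$ gives $\mathsf{PAL}$. Adding to $\mathsf{PAL}$ the \emph{quantifiers} $[!]$, $[G]$ or $\cb{G}$ gives $\mathsf{APAL}$, $\mathsf{GAL}$ or $\mathsf{CAL}$. Adding them to $\mathsf{PALC}$ gives $\mathsf{APALC}$, $\mathsf{GALC}$ or $\mathsf{CALC}$. The duals of $\B_c$, $[\psi]$, $\blacksquare_G$ and $\cb{G}$ are written $\D_c$, $\langle\psi\rangle$, $\blacklozenge_G$ and $\cd{G}$.
\end{definition}

A formula \emph{has $k$ quantifiers} if it contains at most $k$ occurrences of quantifiers after all abbreviations are expanded. We use $\leftrightarrow$ in our reductions only between quantifier-free formulas.

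\begin{definition}
A \emph{model} $M=(S,\sim,V)$ has a non-empty set $S$ of states, an equivalence relation $\sim_c$ for each agent, and a valuation $V:P\to2^S$. A \emph{submodel} is the restriction of $M$ to a subset of $S$, and $M^\psi$ is the restriction to the states satisfying $\psi$. Let $\mathcal L$ be $\mathsf{PAL}$ for QPALs and $\mathsf{PALC}$ for QPALCs, and let $\mathcal L^G$ consist of the formulas $\bigwedge_{c\in G}\B_c\psi_c$ with $\psi_c\in\mathcal L$. The clauses for the modalities are:
\begin{alignat*}{2}
&M_x\models\B_c\varphi &\quad\text{iff}\quad& M_y\models\varphi\text{ whenever }x\sim_c y\\
&M_x\models\blacksquare_G\varphi &\quad\text{iff}\quad& M_y\models\varphi\text{ whenever $y$ is reachable from $x$ along relations of agents in }G\\
&M_x\models[\psi]\varphi &\quad\text{iff}\quad& M_x\not\models\psi\text{ or }M^\psi_x\models\varphi\\
&M_x\models[!]\varphi &\quad\text{iff}\quad& M_x\models[\psi]\varphi\text{ for all }\psi\in\mathcal L\\
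&M_x\models[G]\varphi &\quad\text{iff}\quad& M_x\models[\psi]\varphi\text{ for all }\psi\in\mathcal L^G\\
&M_x\models\cb{G}\varphi &\quad\text{iff}\quad& \text{for each $\psi\in\mathcal L^G$ true at $x$ there is $\psi'\in\mathcal L^{A\setminus G}$ with }M_x\models\langle\psi\land\psi'\rangle\varphi.
\end{alignat*}
\end{definition}

A formula is \emph{existential} if it is built from literals by $\land$, $\lor$ and the $\D_c$. This includes $\top:=p\lor\neg p$ and $\bot:=p\land\neg p$. We often use \emph{monotonicity}: an existential formula true at a state of a submodel is true at that state in the whole model.

The \emph{component} of $x$ is the submodel of all states reachable from $x$. A formula is \emph{local} if its truth at $x$ depends only on the isomorphism type of the component of $x$, with $x$ distinguished. In particular, the extension of a local formula is invariant under automorphisms. A routine induction shows that all formulas above are local.

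\begin{definition}
Let $\mathcal R$ be a set of formulas of any language interpreted on pointed models. The quantifier $Q$ with \emph{range} $\mathcal R$ is defined by: $M_x\models Q\varphi$ iff $M_x\models[\psi]\varphi$ for all $\psi\in\mathcal R$. It is \emph{admissible} if
\begin{enumerate}
\item all members of $\mathcal R$ are local, and
\item there is an agent $a$ such that, for each existential $\theta$, some member of $\mathcal R$ is equivalent to $\B_a\neg\theta$.
\end{enumerate}
We write $\mathsf{PAL}(Q)$ and $\mathsf{PALC}(Q)$ for the extensions of $\mathsf{PAL}$ and $\mathsf{PALC}$ with $Q$.
\end{definition}

For admissible $Q$, the formulas of these extensions are again local. The quantifiers $[!]$, $[G]$ for $G\neq\varnothing$, and $\cb{A}$ are admissible for both choices of $\mathcal L$, since $\cb{A}$ means the same as $[A]$. So is the quantifier over positive announcements from \cite{positive}.

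\section{Two Quantifiers Make Satisfiability $\Sigma^1_1$-hard}\label{sec:lower}

A \emph{Wang tile} $\tau$ assigns a colour to each of the sides $\mathsf{north}$, $\mathsf{south}$, $\mathsf{east}$ and $\mathsf{west}$. A \emph{solution} for a finite set $W$ of Wang tiles is a map $\mathbb N\times\mathbb N\to W$ under which touching sides have equal colours. Existence of a solution is $\Pi^0_1$-complete \cite{berger}. Given also $\tau^*\in W$, existence of a \emph{recurring solution}, i.e.\ one with infinitely many copies of $\tau^*$ in column $0$, is $\Sigma^1_1$-complete \cite{harel}.

We first replace `infinitely often in one column' by `at least once in every column'. Fix $W$ and $\tau^*$. On the signs $\{-,0,+\}$, let $\prec$ be the relation $\{(-,-),(-,0),(0,+),(+,+)\}$.

\begin{definition}
A \emph{tile} is a tuple $t=(\tau,\xi,\eta,\delta,e)\in W\times\{-,0,+\}^3\times\{0,1\}$ such that $\tau=\tau^*$ if $\xi=0$ and $e=1$. It is \emph{initial} if $\xi=\eta=\delta=0$, and \emph{marked} if $\delta=+$ and $e=1$. On the set $T$ of tiles define two relations:
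\begin{itemize}
\item $(t,t')\in R_{\mv E}$ iff $\xi\prec\xi'$, $\eta=\eta'$, $\delta'\prec\delta$, $e=e'$ and, if $\xi,\eta\neq-$, also $\tau(\mathsf{east})=\tau'(\mathsf{west})$;
\item $(t,t')\in R_{\mv N}$ iff $\xi=\xi'$, $\eta\prec\eta'$, $\delta\prec\delta'$ and, if $\xi,\eta\neq-$, also $\tau(\mathsf{north})=\tau'(\mathsf{south})$.
\end{itemize}
A \emph{layout} is a map $g:\mathbb Z^2\to T$ such that $g(0,0)$ is initial, $(g(i,j),g(i+1,j))\in R_{\mv E}$ and $(g(i,j),g(i,j+1))\in R_{\mv N}$ for all $i,j$. It is \emph{recurrent} if every column contains a marked tile.
\end{definition}

\begin{lemma}\label{lem:layout}
In a layout, the signs of $g(i,j)$ are those of $i$, $j$ and $j-i$. A layout exists iff $W$ has a solution, and a recurrent layout exists iff $W$ has a recurring solution.
\end{lemma}

\begin{proof}
A $\mathbb Z$-indexed $\prec$-chain containing $0$ has $-$ before that place and $+$ after it. This determines $\xi$ and $\eta$. It also determines $\delta$, once we know that $\delta$ is $0$ on the diagonal. If $\delta$ is $0$ at one of $(n,n)$ and $(n+1,n+1)$, then it is $-$ at $(n+1,n)$ and $+$ at $(n,n+1)$. Its value at the other diagonal point therefore satisfies ${-}\prec\delta\prec{+}$, and is $0$.

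Hence the first coordinates of a layout form a solution on $\mathbb N\times\mathbb N$. A marked tile at $(i,j)$ with $i\geq0$ implies that $j>i$ and that $\tau^*$ is at $(0,j)$. So recurrent layouts give recurring solutions.

Conversely, extend a solution by $\tau^*$ outside $\mathbb N\times\mathbb N$ and add the correct signs. Put $e=1$ on exactly those rows $j\geq0$ that have $\tau^*$ at $(0,j)$. This is a layout, and it is recurrent if the solution is recurring.
\end{proof}

\subsection{Encoding Labels with One Variable}

Fix distinct agents $a$ and $b$ and a variable $p$. When an admissible quantifier is given, $a$ is the agent provided by its definition.

A bipartite graph on \emph{$a$-vertices} and \emph{$b$-vertices} can be read as a model. The states are the \emph{edges}. Two edges are $\sim_a$-related if they share their $a$-end, and $\sim_b$-related if they share their $b$-end. We give every other agent the relation $\sim_a$.

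The \emph{labels} are $h$ (hub), $\fm{ver}$, $\fm{hor}$, $\fm{sw}$ (switch), the \emph{flags} $f_1,\dots,f_{11}$, and the tiles $t\in T$. Given a layout $g$, the \emph{core graph} has the points of $\mathbb Z^2$ as its $b$-vertices. The \emph{shade} of $(i,j)$ is $i+j\bmod3$. The $a$-vertices carry labels, and they are:
\begin{itemize}
\item one $h$-vertex, joined to all points;
\item for each pair of vertically adjacent points a $\fm{ver}$-vertex, and for each pair of horizontally adjacent points a $\fm{hor}$-vertex, joined to both points of the pair;
\item for each point $z$, thirteen vertices labelled $f_1,\dots,f_{11}$, $\fm{sw}$ and $g(z)$, joined to $z$ only.
\end{itemize}
A core edge inherits the label of its $a$-end.

We record labels and shades as \emph{heights}. The flag $f_k$ has height $k$, a point of shade $\kappa\in\{0,1,2\}$ has height $13+\kappa$, and the remaining labels have distinct heights $17,\dots,L-1$. Through each core vertex we lay a \emph{spine}. This is a path of alternating $a$- and $b$-vertices with heights $0,1,\dots,L$, which contains the core vertex at its own height and otherwise consists of new vertices. Height changes by $1$ along a spine edge and by at least $2$ along a core edge.

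Let $p$ be true at an edge iff its $a$-end is lower than its $b$-end, and let all other variables be false. We call the resulting model $M^g$. Its root $r$ is the $h$-edge at $(0,0)$.

For $c\in\{a,b\}$ and $\lambda\in\{p,\neg p\}$, let $c'$ and $\lambda'$ be the other members of these sets. Put $\fm{alt}_0(c,\lambda):=\top$ and $\fm{alt}_{n+1}(c,\lambda):=\D_c(\lambda\land\fm{alt}_n(c',\lambda'))$. For a shade $\kappa$, and for a label $\ell$ of height $n$, define the formulas
\begin{align*}
\beta_\kappa&:=\fm{alt}_{L-13-\kappa}(b,\neg p)\land\fm{alt}_{13+\kappa}(b,p),\\
\ell&:=\fm{alt}_{L-n}(a,p)\land\fm{alt}_n(a,\neg p)\land(\beta_0\lor\beta_1\lor\beta_2).
\end{align*}

\begin{lemma}\label{lem:labels}
Let $x$ be a state of a submodel $N$ of $M^g$. Then $N_x\models\beta_\kappa$ iff the $b$-end of $x$ has height $13+\kappa$ and its spine is contained in $N$. Moreover, $N_x\models\ell$ iff $x$ is a core edge labelled $\ell$ and the spines of both its ends are contained in $N$.
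\end{lemma}

\begin{proof}
The formulas $\fm{alt}_n(a,p)$ and $\fm{alt}_n(a,\neg p)$ say that an ascending, respectively descending, path of $n$ edges starts at the $a$-end of $x$. The formulas $\fm{alt}_n(b,\neg p)$ and $\fm{alt}_n(b,p)$ say the same about the $b$-end. An ascending path of $L-n$ edges and a descending path of $n$ edges from one vertex form a monotone path of $L$ edges. All its steps have size $1$, so it is a spine and the vertex has height $n$. The converse is clear. Finally, the height of a label differs by at least $2$ from $13$, $14$ and $15$, so an edge satisfying $\ell$ is a core edge.
\end{proof}

When reasoning about arbitrary models we use only two facts about these formulas. They are existential, with no modalities besides $\D_a$ and $\D_b$, and each label implies $\beta_0\lor\beta_1\lor\beta_2$. We abbreviate
\[f:=\bigvee_kf_k,\qquad\rho:=\fm{ver}\lor f,\qquad o:=\bigvee_{t\text{ initial}}t,\qquad m:=\bigvee_{t\text{ marked}}t,\qquad\mu:=\D_am.\]

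\subsection{Encoding a Layout}

In any model, a \emph{cell} is a $\sim_b$-class. What remains of a cell in a submodel goes by the same name. A \emph{cell formula} is an existential formula whose truth value is constant on cells in every model.

We travel between cells by six \emph{moves} $\mv N,\mv S,\mv E,\mv W,\mv I,\mv F$. Reading shades modulo $3$, let
\[\D^{\lambda,\sigma}\varphi:=\bigvee_{c\in A}\bigvee_{\kappa}\D_b\bigl(\lambda\land\beta_\kappa\land\D_c(\lambda\land\beta_{\kappa+\sigma}\land\varphi)\bigr).\]
The modalities $\D^{\mv N}$, $\D^{\mv I}$, $\D^{\mv S}$ are $\D^{\rho,1}$, $\D^{\rho,0}$, $\D^{\rho,-1}$. The modalities $\D^{\mv E}$, $\D^{\mv W}$ are $\D^{\fm{hor},1}$, $\D^{\fm{hor},-1}$. Finally,
\[\D^{\mv F}\varphi:=\D_b(f\land\D_a(f\land\varphi)).\]
Each $\D^d$ asks for two related states with certain labels and shades. We call them \emph{witnesses} of a $d$-move from the cell of the first to the cell of the second.

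For a word $w=d_1\cdots d_n$ of moves, $\D^w$ is $\D^{d_1}\cdots\D^{d_n}$ and $\B^w$ is its dual. The \emph{displacement} $\vec w\in\mathbb Z^2$ is the sum of $(0,1)$, $(0,-1)$, $(1,0)$, $(-1,0)$ over the letters $\mv N$, $\mv S$, $\mv E$, $\mv W$, respectively. The \emph{idle} moves $\mv I$ and $\mv F$ contribute nothing. The word $\bar w$ is obtained by reversing $w$ and exchanging opposite directions. A $w$-path read backwards is a $\bar w$-path.

Relative to a state $r$, a \emph{hub cell} is one that contains an $h$-state $\sim_a$-related to $r$. An \emph{inner cell} is one $\mv F$-move away from a hub cell, and a \emph{near cell} is at most three moves away from a hub cell. The corresponding modalities are
\[\B_{\fm{in}}\varphi:=\B_a(h\to\B^{\mv F}\varphi),\qquad\B_{\fm{near}}\varphi:=\B_a\Bigl(h\to\bigwedge_{w\text{ of length}\leq3}\B^w\varphi\Bigr),\]
and $\D_{\fm{in}}$ is the dual of $\B_{\fm{in}}$. Note that $\varphi$ occurs only once in $\B_{\fm{in}}\varphi$.

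We now describe the near cells. The first three formulas say that all parts of a cell exist, that all moves are possible, and that different labels do not share a $\sim_a$-class:
\begin{gather*}
\fm{parts}:=\D_bh\land\D_b\fm{sw}\land\bigwedge_k\D_bf_k\land\bigvee_{t\in T}\D_bt,\qquad\fm{moves}:=\bigwedge_d\D^d\top,\\
\fm{excl}:=\B_b\bigwedge_{\ell\neq\ell'}\neg(\D_a\ell\land\D_a\ell').
\end{gather*}
The formula $\fm{match}$ is the conjunction of all $\neg(\D_bt\land\D^w\D_bt')$ such that either $w$ is empty or an idle move and $t\neq t'$, or $w\in\{\mv E,\mv N\}$ and $(t,t')\notin R_w$.

Our labels are modal formulas, so an announcement may falsify them. To control this, let $\lambda^\zeta$ result from $\lambda$ by replacing, at all depths, each subformula $\D_b\varphi$ with $\D_b(\B_a\neg\zeta\land\varphi)$. With $\lambda$ ranging over the labels and the $\beta_\kappa$, and $\zeta$ over $f_1,\dots,f_{11}$ and $m\lor\fm{sw}$, put
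\[\fm{stable}:=\B_b\bigwedge_{\lambda,\zeta}(\lambda\to\lambda^\zeta).\]
Lastly, only marked cells may border on a $\mu$-state:
\[\fm{touch}:=\bigvee_{c\in A}\D_b\D_c\mu,\qquad\fm{border}:=\fm{touch}\to\D_bm.\]
All these conditions are collected in
\[\fm{frame}:=h\land\D_bo\land\B_{\fm{near}}(\fm{parts}\land\fm{moves}\land\fm{excl}\land\fm{match}\land\fm{stable}\land\fm{border}).\]

The remaining conditions will be placed under a quantifier. Let $\fm{off}_k:=\B_b\neg f_k$. The formula $\fm{tests}$ is the conjunction of the following, for all $k$, all moves $d$, and all words $u,v$ of length at most $2$ with $\vec u=\vec v$:
\begin{align}
&\B_{\fm{in}}(\D^u\fm{off}_k\to\B^v\fm{off}_k),\tag{T1}\\
&\D_{\fm{in}}\D^d(\fm{off}_k\land\D_bh)\to\D_a(h\land\fm{off}_k),\tag{T2}\\
&\D_{\fm{in}}(\D_bo\land\fm{off}_k)\to\B_{\fm{in}}(\D_bo\to\fm{off}_k).\tag{T3}
\end{align}

\begin{lemma}\label{lem:there}
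Let $g$ be a layout. Then $M^g_r\models\fm{frame}$, and $N_r\models\fm{tests}$ for every submodel $N$ of $M^g$ containing $r$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:labels}, the labelled states of $M^g$ are the core edges, and the $d$-moves lead exactly from $z$ to $z+\vec d$. So the near cells are the points, and all conjuncts of $\fm{frame}$ other than $\fm{stable}$ are immediate. For $\fm{stable}$, verify a label or shade by walking away from a core vertex along its spine. Each edge reached by a $\D_b$-step has an $a$-end outside the core, and hence satisfies $\B_a\neg\zeta$.

By monotonicity, moves and labels of $N$ are moves and labels of $M^g$. Thus words of equal displacement cannot lead from one cell to different cells, which gives (T1). Every $h$-state is $\sim_a$-related to $r$, which gives (T2). By Lemma~\ref{lem:layout}, only $(0,0)$ can contain an $o$-state, which gives (T3).
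\end{proof}

For the converse, we first record what certain announcements do to near cells.

\begin{lemma}\label{lem:survive}
Let $M_r\models\fm{frame}$, let $\zeta$ be a flag or $m\lor\fm{sw}$, and announce $\B_a\neg(\zeta\land\theta)$ for some formula $\theta$. A state of a near cell survives if it has a label that is not a disjunct of $\zeta$. Every surviving state of a near cell has the same labels and shades as before.
\end{lemma}

\begin{proof}
The first claim follows from $\fm{excl}$. No label or shade is gained, by monotonicity. The survivors form a union of $\sim_a$-classes that includes all states satisfying $\B_a\neg\zeta$. By induction on the subformulas of $\lambda$, a survivor that satisfied $\lambda^\zeta$ before the announcement satisfies $\lambda$ after it. So, by $\fm{stable}$, no label or shade is lost.
\end{proof}

We say that $\varphi$ \emph{holds robustly} in $M_r$ if $M_r\models[\B_a\neg\theta]\varphi$ for every existential $\theta$. For admissible $Q$, this follows from $M_r\models Q\varphi$. A cell \emph{lies at} $z\in\mathbb Z^2$ if it is inner and satisfies $\D^{\bar w}\D_bo$ for some $w$ with $\vec w=z$. Under $\fm{frame}$, each near cell satisfies $\D_bt$ for exactly one $t\in T$, which we call its tile.

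\begin{lemma}\label{lem:back}
Suppose that $M_r\models\fm{frame}$ and that $\fm{tests}$ holds robustly in $M_r$. Then there is a layout $g$ such that:
\begin{enumerate}
\item[(a)] for each $z$, some cell lies at $z$, and all cells lying at $z$ have the tile $g(z)$;
\item[(b)] if $\theta$ is a cell formula and a cell lying at $z$ satisfies $\D^v\theta$, then some cell lying at $z+\vec v$ satisfies $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $\theta$ and $\theta'$ are cell formulas.

\medskip\noindent\textbf{Claim 1:} Let $Y$ and $Y'$ be inner cells.
\begin{enumerate}
\item[(i)] If $u,v$ are as in (T1) and $Y$ satisfies $\D^u\theta$, then $Y$ satisfies $\D^{v\mv F}\theta$.
\item[(ii)] If $Y$ satisfies $\D^d\theta$, then some inner cell satisfies $\theta$.
\item[(iii)] If $Y$ satisfies $\D_bo\land\theta$ and $Y'$ satisfies $\D_bo$, then $Y'$ satisfies $\D^{\mv F}\theta$.
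\end{enumerate}

\noindent\textbf{Proof of Claim 1:} Let $M^{(k)}$ result from announcing $\B_a\neg(f_k\land\theta)$. By Lemma~\ref{lem:survive}, all $h$-states and $o$-states of near cells survive with their labels. In particular $r$ survives, so $M^{(k)}_r\models\fm{tests}$.

Let $Z$ be a near cell of $M$. If $Z$ satisfies $\theta$ in $M$, then it satisfies $\fm{off}_k$ in $M^{(k)}$. In the other direction,
\begin{equation}
\text{if $Z$ satisfies $\fm{off}_k$ in $M^{(k)}$, then it satisfies $\D^{\mv F}\theta$ in $M$.}\tag{$*$}
\end{equation}
Indeed, $Z$ has an $f_k$-state in $M$. By Lemma~\ref{lem:survive} this state must have been deleted, so it is $\sim_a$-related to a state satisfying $f_k\land\theta$.

For (i), choose an $\mv F$-move from a hub cell to $Y$, a $u$-path from $Y$ to a $\theta$-cell and, using $\fm{moves}$, a $v$-path from $Y$ to some cell $Z$. These are at most five moves, so they have at most ten witnesses. Each witness is in a near cell and has exactly one label. Choose $k\leq11$ such that no witness has the label $f_k$. By Lemma~\ref{lem:survive}, all the chosen moves exist in $M^{(k)}$. By (T1), $Z$ satisfies $\fm{off}_k$ there, and $(*)$ gives (i).

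For (ii), choose $k$ in the same way so as to preserve the move to $Y$ and the $d$-move from $Y$ to a $\theta$-cell. By (T2), some hub cell satisfies $\fm{off}_k$ in $M^{(k)}$. It is a hub cell of $M$ too, so $(*)$ yields an inner cell satisfying $\theta$. For (iii), preserve the moves to $Y$ and $Y'$, and apply (T3) and $(*)$. This proves Claim 1.

\medskip
A cell satisfying $\theta\land\D^d\theta'$ also satisfies $\D^d(\D^{\bar d}\theta\land\theta')$. Hence (ii) and induction on $w$ give:
\begin{equation}
\text{if an inner cell satisfies $\theta\land\D^w\theta'$, then some inner cell satisfies $\D^{\bar w}\theta\land\theta'$.}\tag{$**$}
\end{equation}
Write $t\xrightarrow{w}t'$ if some inner cell satisfies $\D_bt\land\D^w\D_bt'$. By $(**)$, we have $t\xrightarrow{ww'}t'$ iff some inner cell satisfies $\D^{\bar w}\D_bt\land\D^{w'}\D_bt'$. In other words, any chosen position on a path may be assumed to be an inner cell.

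\medskip\noindent\textbf{Claim 2:} If $t\xrightarrow{w}t'$ and $\vec w=(0,0)$, then $t=t'$.

\noindent\textbf{Proof of Claim 2:} By (i) and the last observation, for $u,v$ as in (T1),
\begin{equation}
t\xrightarrow{w_1uw_2}t'\quad\text{implies}\quad t\xrightarrow{w_1v\mv Fw_2}t'.\tag{$\dagger$}
\end{equation}
We show that an idle move $d$ can be deleted from $w_1dw_2$, by induction on the length of $w_2$, simultaneously for all $w_1$ and $d$. If $w_2$ is empty, an inner cell satisfies $\D^{\bar w_1}\D_bt\land\D^d\D_bt'$, and its tile is $t'$ by $\fm{match}$. If $w_2=d'w_3$, then $(\dagger)$ with $u=dd'$ and $v=d'$ produces the word $w_1d'\mv Fw_3$, and the induction hypothesis deletes this $\mv F$.

So $(\dagger)$ also holds without the letter $\mv F$. We may therefore delete idle moves, swap adjacent moves, and cancel opposite ones. This reduces $w$ to the empty word, and $\fm{match}$ gives $t=t'$. This proves Claim 2.

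\medskip
Statement (b) is an instance of $(**)$. The cell of $r$ contains a flag, so it has an $\mv F$-move to itself and lies at $(0,0)$. By $\fm{moves}$ and (b), some cell lies at each $z$.

Suppose that cells with tiles $t$ and $t'$ lie at $z$. By $(**)$, there are inner cells $Y$ and $Y'$ satisfying $\D_bo\land\D^w\D_bt$ and $\D_bo\land\D^{w'}\D_bt'$, where both $w$ and $w'$ have displacement $z$. By (iii), $Y'$ satisfies $\D^{\mv Fw}\D_bt$ as well. So $t\xrightarrow{\bar w\mv Fw'}t'$, and $t=t'$ by Claim 2. This defines $g$ and proves (a).

The tile $g(0,0)$ is initial. For $d\in\{\mv E,\mv N\}$, a cell lying at $z$ has a $d$-move to a near cell, with tile $t'$ say. Then $(g(z),t')\in R_d$ by $\fm{match}$, and $t'=g(z+\vec d)$ by (b). Hence $g$ is a layout.
\end{proof}

\subsection{Encoding Recurrence}

We use two fixed announcements:
\[\nu:=\B_a\neg(m\lor\fm{sw}),\qquad\chi:=\mu\lor\langle\nu\rangle\rho.\]
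In $M^g$, the first deletes the marked tiles and the switches. The second separates the columns from one another.

Let $C^-$ be the submodel of $M^g$ that consists of the core edges labelled by $\fm{ver}$ or a flag. Let $C^+$ contain in addition all edges at $a$-vertices labelled by a marked tile. A local formula $\omega$ is a \emph{detector} if, for every recurrent layout $g$,
\begin{itemize}
\item in $C^+$, $\omega$ is true at the $\fm{ver}$-edges of every point whose tile is unmarked, and
\item in $C^-$, $\omega$ is false everywhere.
\end{itemize}

\begin{lemma}\label{lem:detect}
Let $Q$ be admissible and let $\varepsilon:=\D_bp\land\D_b\D_a\B_b\neg p$. Both $\omega_C:=\blacklozenge_{\{a,b\}}(\neg p\land\D_ap)$ and $\omega_Q:=\neg Q\neg\varepsilon$ are detectors.
\end{lemma}

\begin{proof}
Flag edges satisfy $p$, and the other core edges do not. So the only $\sim_a$-classes of $C^+$ on which $p$ is not constant are those of marked tiles. Each of these consists of a core edge and two spine edges. In $C^-$ there is no such class. This settles the case of $\omega_C$.

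All translations of $\mathbb Z^2$ induce automorphisms of $C^-$, since $C^-$ has no spines. Hence a local announcement leaves a flag edge either at every point or at none. In both cases $\varepsilon$ is false everywhere afterwards. So $\omega_Q$ is false throughout $C^-$.

In $C^+$, let $\theta_0:=\D_b(\neg p\land\D_ap)$ and $\theta_{n+1}:=\D_b\D_a\theta_n$. A point satisfies $\theta_n$ iff its column has a marked tile within distance $n$ of it. Let $z$ be at distance exactly $n+1$ from the nearest marked tile of its column. Then $\theta_n$ fails at $z$ and holds at a vertical neighbour $z'$. The announcement $\B_a\neg(p\land\theta_n)$ keeps all $\fm{ver}$-edges and the flag edges of $z$, and leaves no $p$-state at $z'$. So it makes $\varepsilon$ true at the $\fm{ver}$-edges of $z$.
\end{proof}

Given a local formula $\omega$, put
\[\fm{see}:=\D_b\langle\chi\rangle\omega,\qquad\fm{diff}:=\B_{\fm{in}}\bigl(\D_bm\lor(\fm{see}\land\B_b[\nu]\neg\fm{see})\bigr).\]
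The formula $\fm{diff}$ will express recurrence, but it mentions $\omega$ twice. To save one occurrence, we let the quantifier in front of $\fm{tests}$ also make the announcement $\nu$. Under that quantifier we must say that $\fm{see}$ holds exactly when the switch is present. The next formula does so with a single copy of $\fm{see}$:
\[\fm{agree}:=\D_bp\land\D_b\bigl((p\leftrightarrow\D_b\fm{sw})\land\langle p\to\fm{see}\rangle(p\lor\B_b\neg p)\bigr).\]
Indeed, $\fm{see}$ is constant on cells. In a cell with a $p$-state, the formula $\langle p\to\fm{see}\rangle(p\lor\B_b\neg p)$ has the value of $\fm{see}$ at $p$-states and the opposite value at $\neg p$-states. So $\fm{agree}$ implies that $\fm{see}$ and $\D_b\fm{sw}$ have the same value. The converse holds in every cell that has both a $p$-state and a $\neg p$-state.

The quantifier also ranges over announcements that damage the grid, and we exempt those:
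\begin{align*}
\fm{whole}&:=h\land\B_a\Bigl(h\to\bigwedge_k\D_bf_k\land\bigwedge_d\D^d\D_bh\Bigr),\\
\fm{all}&:=\B_a\Bigl(h\to\D_b\fm{sw}\land\bigvee_{t\in T}\D_bt\Bigr),\qquad\fm{none}:=\B_a\bigl(h\to\B_b\neg(m\lor\fm{sw})\bigr),\\
\fm{rec}&:=\bigl(\fm{whole}\land(\fm{all}\lor\fm{none})\bigr)\to\B_{\fm{in}}(\D_bm\lor\fm{agree}).
\end{align*}
The formula $\omega$ occurs once in $\fm{rec}$.

\begin{lemma}\label{lem:recthere}
If $g$ is recurrent and $\omega$ is a detector, then $N_r\models\fm{rec}$ for every submodel $N$ of $M^g$ containing $r$.
\end{lemma}

\begin{proof}
Assume $N_r\models\fm{whole}$. By induction on the distance from $(0,0)$, every point has an $h$-state in $N$. Consequently all edges of $C^-$ belong to $N$ and satisfy their labels there. By Lemma~\ref{lem:labels}, $N$ contains the spines of their ends. Announcing $\nu$ in $N$ deletes only edges at tile vertices and switch vertices, so it affects neither the edges of $C^-$ nor those spines. Hence $\langle\nu\rangle\rho$ holds in $N$ exactly at the edges of $C^-$. Note also that each point has a $p$-state and a $\neg p$-state in $N$.

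If $N_r\models\fm{none}$, then $\mu$ is false throughout $N$, and $N^\chi=C^-$. So $\fm{see}$ and $\D_b\fm{sw}$ are both false at every point, and $\fm{agree}$ holds there.

If $N_r\models\fm{all}$, then every tile edge satisfies its label in $N$, so $N$ contains the spine of every tile vertex. Thus $N^\chi=C^+$. Marked points satisfy $\D_bm$. At unmarked points $\fm{see}$ and $\D_b\fm{sw}$ are both true, and $\fm{agree}$ holds.
\end{proof}

\begin{lemma}\label{lem:recback}
Let $\omega$ be any local formula, and let $M_r\models\fm{frame}$.
\begin{enumerate}
\item[(a)] If $\fm{rec}$ holds robustly in $M_r$, then $M_r\models\fm{diff}$.
\item[(b)] If $\fm{tests}$ holds robustly in $M_r$ and $M_r\models\fm{diff}$, then there is a recurrent layout.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity, no state of $M^\nu$ satisfies $m$ or $\fm{sw}$.

(a) By Lemma~\ref{lem:survive}, announcing $\nu$ preserves the $h$-states and flags of near cells, and all moves between near cells. So $r$ survives, and inner cells of $M$ are inner in $M^\nu$. It also follows, using $\fm{parts}$ and $\fm{moves}$, that $M_r\models\fm{whole}\land\fm{all}$ and $M^\nu_r\models\fm{whole}\land\fm{none}$. Robustness, for $\theta=\bot$ and for $\theta=m\lor\fm{sw}$, gives $\fm{rec}$ at $r$ in both models.

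Let $Y$ be an inner cell of $M$ without an $m$-state. It satisfies $\fm{agree}$ in both models. Since $\D_b\fm{sw}$ is true at $Y$ in $M$ and false at $Y$ in $M^\nu$, the same holds for $\fm{see}$.

(b) Take $g$ from Lemma~\ref{lem:back}. Fix $i\in\mathbb Z$ and a cell $Y$ lying at $(i,0)$. If $Y$ has an $m$-state, then $g(i,0)$ is marked. Otherwise $\fm{diff}$ gives a state $x\in Y$ with $M_x\models\langle\chi\rangle\omega\land[\nu]\neg\fm{see}$. Let $K$ be the component of $x$ in $M^\chi$.

We claim that $K$ contains a state that satisfies $\mu$ in $M$. In $M^\nu$, the formula $\mu$ is false everywhere and $\nu$ is true everywhere. So $(M^\nu)^\chi$ is the submodel of $M$ defined by $\langle\nu\rangle\rho$, and it is contained in $M^\chi$. If $K$ had no $\mu$-state, it would be contained in $(M^\nu)^\chi$, and would be the component of $x$ there too. By locality $M^\nu_x\models\langle\chi\rangle\omega$, contrary to $M_x\models[\nu]\neg\fm{see}$.

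Take a shortest path $x=x_0,\dots,x_n$ in $K$ to a $\mu$-state. In $M$, each of $x_0,\dots,x_{n-1}$ satisfies $\rho$ by monotonicity, and therefore has a shade. So any two consecutive states among them witness a move $\mv N$, $\mv S$ or $\mv I$. Hence $Y$ satisfies $\D^v\fm{touch}$ for some word $v$ over these three moves, where $v$ is empty if $n\leq1$. By Lemma~\ref{lem:back}(b), a cell lying at some $(i,j)$ satisfies $\fm{touch}$. By $\fm{border}$, its tile $g(i,j)$ is marked.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $|A|\geq2$ and let $Q$ be admissible. For formulas with one propositional variable, satisfiability is
\begin{enumerate}
\item $\Pi^0_1$-hard for $\mathsf{PAL}(Q)$ with one quantifier;
\item $\Sigma^1_1$-hard for $\mathsf{PAL}(Q)$ with two quantifiers;
\item $\Sigma^1_1$-hard for $\mathsf{PAL}(Q)$ with three quantifiers, none in the scope of another;
\item $\Sigma^1_1$-hard for $\mathsf{PALC}(Q)$ with one quantifier.
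\end{enumerate}
\end{theorem}

\begin{proof}
The following formulas are computable from $(W,\tau^*)$, contain only the variable $p$, and have the respective shapes:
\begin{align*}
\Phi_1&:=\fm{frame}\land Q\,\fm{tests},\\
\Phi_2&:=\fm{frame}\land Q(\fm{tests}\land\fm{rec})&&\text{with }\omega=\omega_Q,\\
\Phi_3&:=\fm{frame}\land Q\,\fm{tests}\land\fm{diff}&&\text{with }\omega=\omega_Q,\\
\Phi_4&:=\fm{frame}\land Q\,\fm{tests}\land\fm{diff}&&\text{with }\omega=\omega_C.
\end{align*}
By Lemmas~\ref{lem:there} and~\ref{lem:back}, $\Phi_1$ is satisfiable iff there is a layout. If $g$ is a recurrent layout, then $M^g_r$ satisfies $\Phi_2$ by Lemmas~\ref{lem:there}, \ref{lem:detect} and~\ref{lem:recthere}. It satisfies $\Phi_3$ and $\Phi_4$ by the same lemmas and Lemma~\ref{lem:recback}(a). Conversely, a model of any of $\Phi_2,\Phi_3,\Phi_4$ yields a recurrent layout by Lemma~\ref{lem:recback}. Lemma~\ref{lem:layout} completes the reductions.
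\end{proof}

\subsection{Encoding with a Fixed Coalition}

For $\varnothing\neq G\neq A$, the quantifier $\cb{G}$ alternates, and Theorem~\ref{thm:lower} does not apply. We let the opponents of $G$ run the tests. The new difficulty is that $G$ speaks at the same time, and could make the tests vacuous by destroying the grid. We arrange the model so that damage done by $G$ can be told apart from damage done by its opponents.

\begin{theorem}\label{thm:coal}
Let $|A|\geq2$ and $G\subseteq A$. With no bound on the number of variables, satisfiability is $\Sigma^1_1$-hard for $\mathsf{CAL}$ formulas with three quantifiers, all of which are $\cb{G}$. Two quantifiers suffice if $|G|\leq1$ or $G=A$.
\end{theorem}

\begin{proof}
Both $\cb{A}$ and $\cd{\varnothing}$ mean the same as $[A]$, so these cases follow from Theorem~\ref{thm:lower}. Otherwise choose $a\notin G$ and $b\in G$.

\emph{The encoding.} Let the $\beta_\kappa$ now be fresh variables, and let each label $\ell$ be $q_\ell\land(\beta_0\lor\beta_1\lor\beta_2)$ for a fresh variable $q_\ell$. Lemmas~\ref{lem:survive}, \ref{lem:back} and~\ref{lem:recback} apply unchanged. We also take fresh variables $q_d$ for the four directions $d\in\{\mv N,\mv S,\mv E,\mv W\}$.

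Redefine $M^g$ to be the core graph without spines. Labels and shades are given by the new variables, and $p$ is still true exactly at the flag edges. The variable $q_d$ holds at the edge joining $z$ to the $\fm{ver}$- or $\fm{hor}$-vertex between $z$ and $z+\vec d$. Members of $G$ get the relation $\sim_b$, and their opponents get $\sim_a$. Labels are now correct in all submodels, and the moves are as before. So the proofs of Lemmas~\ref{lem:there} and~\ref{lem:recthere} go through with all mention of spines omitted, where $C^+$, $C^-$ and detectors refer to the new $M^g$.

In $M^g$ and its submodels, $G$ can delete only whole cells, and its opponents only whole $\sim_a$-classes. With $d$ ranging over the four directions, put
\[\fm{full}:=\fm{parts}\land\bigwedge_d\D_bq_d,\qquad\fm{ok}:=\bigwedge_d(\D_bq_d\to\D^d\top).\]
Deleting cells from $M^g$ preserves $\fm{full}$, while deleting $\sim_a$-classes preserves $\fm{ok}$.

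\emph{The detector.} Let
\[\omega:=\neg\cd{G}\bigl(\fm{ok}\land\B^{\mv N}\fm{ok}\land\B^{\mv{NN}}\fm{ok}\land(\D^{\mv{NNN}}\fm{off}_1\to\fm{off}_1)\bigr).\]
In $C^-$, let $G$ make the trivial announcement. Any announcement by the opponents keeps a union of $\sim_a$-classes. This union is invariant under translation by $(0,3)$, which is an automorphism. So all four conjuncts hold afterwards, and $\omega$ is false everywhere.

In $C^+$, consider a $\fm{ver}$-edge at $z$. By Lemma~\ref{lem:layout}, the column of $z$ has a lowest marked point. Let $w$ be a word over $\{\mv N,\mv S\}$ leading from $z+(0,3)$ to that point. Then $\theta:=\D^w\D_bm$ is true at $z+(0,3)$ and false at $z$. Whatever $G$ truthfully announces, let $a$ announce $\B_a\neg(f_1\land\theta)$ and let the other opponents announce trivialities.

If $G$ keeps the three cells above $z$, the last conjunct fails. Otherwise, let $z+(0,n)$ be the lowest of them that $G$ deletes. Then $z+(0,n-1)$ is reached from $z$ by $n-1$ moves $\mv N$ and violates $\fm{ok}$. So $\omega$ is true at the edge, and $\omega$ is a detector.

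\emph{The reduction.} Let $\B^*$ be the string $\B_{c_1}\cdots\B_{c_{|A|}}$ of the boxes of all agents, repeated eight times. By reflexivity it reaches every state within eight steps, and so every state of a near cell. Put
\[\Phi_G:=\fm{frame}\land\B^*\cb{G}\fm{full}\land\cd{G}(\B_{\fm{near}}\fm{ok}\land\fm{tests}\land\fm{rec}).\]
This formula has three quantifiers. If $g$ is recurrent, then $M^g_r\models\Phi_G$. For the second conjunct the opponents answer trivially. For the third, $G$ announces trivially, and we use Lemmas~\ref{lem:there} and~\ref{lem:recthere}.

Conversely, let $M_r\models\Phi_G$. Let $\psi$ be an announcement of $G$ witnessing the third conjunct, and put $N:=M^\psi$. For existential $\theta$, the opponents can announce $\B_a[\psi]\neg\theta$, and
\[M^{\psi\land\B_a[\psi]\neg\theta}=N^{\B_a\neg\theta}.\]
So $\fm{tests}$ and $\fm{rec}$ hold robustly in $N_r$, and $N_r\models\B_{\fm{near}}\fm{ok}$. By Lemma~\ref{lem:recback}, it remains to show that $N_r\models\fm{frame}$.

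Let $x$ be a state of a near cell of $N$. That cell is near in $M$, so $M_x\models\cb{G}\fm{full}$. As $\psi$ is true at $x$, the formula $\fm{full}$ holds at $x$ in some submodel of $N$. It is existential, so it holds at $x$ in $N$. This gives $\fm{parts}$. Together with $\fm{ok}$ it gives $\fm{moves}$, since any flag state, taken twice, witnesses the idle moves.

The formulas $\fm{excl}$ and $\fm{match}$ are equivalent to negations of existential formulas, and so pass from $M$ to $N$. The formula $\fm{stable}$ is now a tautology. By $\fm{parts}$, the cell has the same tile in $N$ as in $M$. This gives $\fm{border}$, because $\fm{touch}$ is existential, and it also gives $N_r\models h\land\D_bo$.

Finally, if $G=\{b\}$, then $\psi$ keeps whole cells in every model. In that case $\cb{G}\fm{full}$ may be replaced by $\fm{full}$, which leaves two quantifiers.
\end{proof}

\section{The Lower Bounds Are Tight}\label{sec:upper}

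The first upper bound is a standard argument, which we include for completeness.

\begin{lemma}\label{lem:sigma}
Satisfiability of each QPAL and each QPALC is in $\Sigma^1_1$.
\end{lemma}

\begin{proof}
Order formulas first by their number of quantifiers and then by length. Every semantic clause refers only to earlier formulas. By recursion along this order, the truth of a formula in a submodel defined in $L_{\omega_1\omega}$ is itself expressible in $L_{\omega_1\omega}$. Announcements become relativisations, while quantifiers and common knowledge become countable conjunctions and disjunctions. A satisfiable sentence of $L_{\omega_1\omega}$ has a countable model \cite{keisler}, and hence so does a satisfiable formula.

Thus $\varphi$ is satisfiable iff there are a model on a subset of $\mathbb N$ and a relation `$\varphi'$ holds at $x$ after the finite sequence of announcements $\sigma$' that obeys the semantic clauses and makes $\varphi$ true somewhere for the empty sequence. By induction along the same order, any such relation is the correct one. The clauses are arithmetical in the model and the relation, so the whole condition is $\Sigma^1_1$.
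\end{proof}

In $[\psi]\varphi$, we take the \emph{scope} of $[\psi]$ to be $\varphi$. A formula is \emph{flat} if no quantifier is in the scope of another, and there is one sequence $\psi_1,\dots,\psi_n\in\mathsf{PAL}$, with $n\geq0$, such that every quantifier is in the scope of exactly the announcements $[\psi_1],\dots,[\psi_n]$, in this order. Every QPAL formula with one quantifier is flat.

The next proof names announcements by fresh variables. This is the idea behind the finitary rule of \cite{apal}, which fails in general. It works for flat formulas because all their quantifiers are evaluated in the same submodel.

\begin{lemma}\label{lem:flat}
Satisfiability of flat formulas of each QPAL is in $\Pi^0_1$.
\end{lemma}

\begin{proof}
Let $\varphi$ be flat. When $\varphi$ is evaluated in $M$, each quantifier is evaluated in the submodel $N$ obtained by announcing $\psi_1,\dots,\psi_n$. The domain $X$ of $N$, possibly empty, is first-order definable from the relations and the variables of $\varphi$.

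We compute a first-order sentence $\varphi^*$ with a sort for states, a sort for sets, and a membership relation. It says the following.
\begin{enumerate}
\item Each $\sim_c$ is an equivalence relation.
\item The sets form a family $\mathcal B$ of subsets of $X$. It contains $X\cap V(q)$ for every variable $q$ of $\varphi$, and is closed under intersection, complement in $X$, and the knowledge operators $\B_c^N$ of $N$.
\item The standard translation of $\varphi$ holds at some state. Here announcements are translated by relativisation, and $[!]$ ranges over $\mathcal B$. The announcements of a group $H$ range over the sets $X\cap\bigcap_{c\in H}\B_c^NX_c$ with $X_c\in\mathcal B$.
\end{enumerate}
The translation is faithful whenever $\mathcal B$ is the family of subsets definable in $N$ by PAL formulas. So a model of $\varphi$ gives a model of $\varphi^*$.

Conversely, if $\varphi^*$ has a model, then it has a countable one. Infinitely many variables do not occur in $\varphi$. Interpret them so that their extensions are exactly the members of $\mathcal B$. This does not change $X$. Every member of $\mathcal B$ is now definable in $N$, and by item 2 every set definable in $N$ by an EL formula belongs to $\mathcal B$. Since PAL and EL are equally expressive \cite{plaza}, the translation is faithful, and $\varphi$ is satisfied.

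So $\varphi$ and $\varphi^*$ are equisatisfiable, and first-order satisfiability is in $\Pi^0_1$.
\end{proof}

PAL and PALC are decidable \cite{lutz}. Combining this with Theorems~\ref{thm:lower} and~\ref{thm:coal} and Lemmas~\ref{lem:sigma} and~\ref{lem:flat} gives the classification.

\begin{theorem}\label{thm:main}
Let $A$ be finite with $|A|\geq2$, and let $P$ be countably infinite. On $S5$-models, satisfiability of formulas with $k$ quantifiers is:
\begin{enumerate}
\item for APALC, GALC and CALC, decidable if $k=0$ and $\Sigma^1_1$-complete if $k\geq1$;
\item for APAL, GAL and CAL, decidable if $k=0$, $\Pi^0_1$-complete if $k=1$, and $\Sigma^1_1$-complete if $k\geq2$.
\end{enumerate}
Both statements remain true for formulas with one variable. With no bound on variables, the fragment of CAL that uses only $\cb{G}$ is $\Sigma^1_1$-complete for every $G\subseteq A$ and every $k\geq3$.
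\end{theorem}

By a finitary axiomatisation we mean one with a recursive set of axioms and finitary rules, so that its theorems are RE.

\begin{corollary}
Under the same assumptions, the valid QPAL formulas with one quantifier are RE. No sound finitary axiomatisation derives all valid one-variable formulas of a QPAL with two quantifiers, or of a QPALC with one quantifier.
\end{corollary}

\section{Discussion}\label{sec:disc}

Table~\ref{tab} sets out the classification. Measured in this way, common knowledge is worth exactly one quantifier: it lowers the threshold for $\Sigma^1_1$-hardness from two to one.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
Quantifier occurrences&$0$&$1$&$2$ or more\\\hline
APAL, GAL, CAL&decidable&$\Pi^0_1$-complete&$\Sigma^1_1$-complete\\
APALC, GALC, CALC&decidable&$\Sigma^1_1$-complete&$\Sigma^1_1$-complete
\end{tabular}
\caption{Satisfiability for at least two agents and infinite $P$ (Theorem~\ref{thm:main}).}\label{tab}
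\end{table}

The obstacle identified in \cite{gk} is that an agent who overlooks the grid may overlook several grids, which could supply the recurring tile jointly. Our models may contain many grids too. However, (T3) makes their origins agree on every path to a tile, so they all carry the same layout.

Theorem~\ref{thm:lower} covers the logic of positive announcements. It therefore excludes the finitary axiomatisation asked for in \cite{positive}, as well as the decidability announced there in the preprint version. Some assumption on the range of the quantifier is necessary, because the logic of Boolean announcements has a finitary axiomatisation \cite{bapal}.

We leave three questions open. First, Lemma~\ref{lem:flat} needs infinitely many variables in the range of the quantifier, and we have not determined the complexity of the one-quantifier fragments of QPALs when $P$ is finite. Second, the two quantifiers of $\Phi_2$ are nested, while our unnested formula $\Phi_3$ has three. We do not know whether two unnested quantifiers suffice. Third, for $\varnothing\neq G\neq A$, Theorem~\ref{thm:coal} uses unboundedly many variables, and it uses a third quantifier if $|G|\geq2$. We do not know whether either is needed.

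\end{document}
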